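\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\hG}{\widehat G}
\newcommand{\xo}{\mathring x}
\newcommand{\fm}{\mathfrak m}

\begin{document}

\title[Non-backtracking spectra under two moments]{Non-backtracking spectra under two moments: heavy tail and sparse regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the outliers of non-backtracking matrices without any moment beyond the second. For a normalized Wigner matrix with entries of finite variance, possibly diluted to any diverging degree, the non-backtracking spectral radius converges to one in probability. After a deterministic perturbation with entries $O(1/n)$, the outliers are asymptotically those of the perturbation. For Erd\H{o}s--R\'enyi graphs of constant mean degree with weights of finite variance, we find the limiting process of eigenvalues outside the second moment radius.

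These results rest on one theorem about sums of independent random matrices, each supported on boundedly many coordinates. It assumes mean-field bounds on the first two moments and uniform integrability of the squares. Inside the disk determined by the second moments, the reverse characteristic polynomial of the non-backtracking operator factors asymptotically into a deterministic part and a product over short cycles. As a special case, a product of two or more independent normalized Wigner or elliptic matrices with finite variance has spectral radius at most $1+o(1)$ in probability. This answers a question of Han.
\end{abstract}

\maketitle

\section{Introduction}

Let $H=(H_{ij})$ be an $n\times n$ matrix. Its non-backtracking matrix is indexed by the ordered pairs of distinct indices and is defined by
\begin{equation}\label{BH}
(B_H)_{ij,kl}=H_{kl}\,1_{j=k}\,1_{i\neq l}.
\end{equation}
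This matrix is a basic tool for bounding the spectrum of $H$ and for detecting a low rank signal in it \cite{BBK,BLM,Ketal}. When $H$ is a random Hermitian matrix, the outliers of $B_H$ are expected to behave like those of a non-Hermitian matrix with i.i.d.\ entries.

For i.i.d.\ matrices, two moments suffice. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}, improving on \cite{BCCT}, proved that the spectral radius tends to one when the entries are i.i.d., centered, of variance one and divided by $\sqrt n$. Their method is to prove convergence of the reverse characteristic polynomial. Coste \cite{Coste} applied it to sparse digraphs, and Hachem and Louvaris \cite{HL} to variance profiles. Han \cite{Han} applied it to products and to finite rank perturbations, removing the fourth moment assumption of \cite{Tao} for two classes of perturbations. In these works tightness comes from the orthogonality of minors, which is lost when $H_{ij}$ and $H_{ji}$ are dependent. Han points out this obstacle and asks about products of Wigner and elliptic matrices with two moments.

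The sharp results on $B_H$ that we know of use high traces and bounded weights. Benaych-Georges, Bordenave and Knowles \cite{BBK} obtain the sharp upper bound when the normalized entries are uniformly $o(1)$. For Wigner matrices this essentially requires a fourth moment. At constant degree, Bordenave, Lelarge and Massouli\'e \cite{BLM} treat the stochastic block model. Stephan and Massouli\'e \cite{SM} treat weighted graphs and locate the eigenvalues that exceed both the second moment radius and the largest weight; see \cite{BCN} for digraphs. Hypergraphs and matrix weights are studied in \cite{BC,LMR,SZ}. Mohanty and Rajaraman \cite{MR} apply characteristic polynomials to Hermitian models, under a fourth moment hypothesis and with the loss of a constant factor.

The objective of this paper is to prove the two moment theorem for non-backtracking operators. We allow unbounded matrix weights, any sparsity, and arbitrary dependence among the weights of one edge or hyperedge.

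We write $\rho(A)$ for the spectral radius of $A$ and $|A|$ for its Hilbert--Schmidt norm. For $\sigma\geq0$, let $\mathcal T_\sigma$ be the set of continuous functions $f:\mathbb C\to\mathbb R$ that vanish on a neighborhood of $\{|\lambda|\leq\sigma\}$. We put $\Lambda_f(A)=\sum f(\lambda)$, the sum being over the eigenvalues of $A$ with multiplicity.

\subsection{Wigner matrices with finite variance}

Consider entries that satisfy
\begin{equation}\label{lind}
\E W_{ij}=0,\qquad \E|W_{ij}|^2=\frac1n,\qquad
n\max_{i,j}\E\big[|W_{ij}|^21_{|W_{ij}|>L}\big]\to0\quad\text{for all }L>0.
\end{equation}
This holds for $W_{ij}=\xi_{ij}/\sqrt n$, where the $\xi_{ij}$ have a fixed centered law of variance one. It also holds for $W_{ij}=\xi_{ij}b_{ij}/\sqrt{d_n}$, where the $b_{ij}$ are independent Bernoulli$(d_n/n)$ variables and $d_n\to\infty$ arbitrarily slowly.

\begin{theorem}\label{thmW}
Let $W$ be Hermitian with zero diagonal, and let its entries above the diagonal be independent and satisfy \eqref{lind}. Let $C$ be deterministic with $|C_{ij}|\leq K/n$ for a constant $K$, and put $H=W+C$. The following limits hold in probability.
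\begin{enumerate}
\item $\rho(B_W)\to1$.
\item $\Lambda_f(B_H)-\Lambda_f(C)\to0$ for every $f\in\mathcal T_1$.
\item Suppose that $C=\theta vv^*$, with $\theta>1$ fixed and $|v|=1$. The eigenvalue of $B_H$ of largest modulus tends to $\theta$, and it is simple with probability $1-o(1)$. If $\varphi$ is its eigenvector and $\psi_i=\sum_{j\neq i}H_{ij}\varphi_{ij}$, then
$$|\langle v,\psi\rangle|^2/|\psi|^2\to1-\theta^{-2}.$$
\end{enumerate}
\end{theorem}

Under \eqref{lind} the operator norm of $W$, and even its largest entry, may diverge polynomially. Nevertheless $B_H$ detects a spike with the same threshold and the same overlap as the top eigenvector does in the Gaussian case \cite{BGN}.

\subsection{Weighted graphs of constant degree}

At constant degree there are also random outliers.

\begin{theorem}\label{thmER}
Fix $d>0$ and a real random variable $\xi$ with $0<\E\xi^2<\infty$. Let $H$ be the adjacency matrix of $G(n,d/n)$, weighted by independent copies of $\xi$. Put $\mu=d\,\E\xi$ and $\sigma^2=d\,\E\xi^2$. Let $\mathcal P_k$, $k\geq3$, be independent Poisson processes on $\mathbb R$ with intensities $\frac{d^k}{2k}\operatorname{Law}(\xi_1\cdots\xi_k)$, where the $\xi_i$ are independent copies of $\xi$. Then, for every $f\in\mathcal T_\sigma$,
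$$
\Lambda_f(B_H)\overset{\mathrm{law}}{\longrightarrow} f(\mu)+2\sum_{k\geq3}\sum_{y\in\mathcal P_k}\sum_{\lambda^k=y}f(\lambda).
$$
In particular, for all but countably many $t>\max(\sigma,|\mu|)$,
$$
\PP(\rho(B_H)\leq t)\to\exp\Big(-\sum_{k\geq3}\frac{d^k}{2k}\PP(|\xi_1\cdots\xi_k|>t^k)\Big).
$$
\end{theorem}

Even for bounded $\xi$, this describes the eigenvalues between $\sigma$ and $\|\xi\|_\infty$, a range excluded in \cite{SM}. Large weights do not remove the outlier at $\mu$. Outside any disk of radius greater than $\sigma$, they only add a tight number of explicit eigenvalues.

\subsection{Sums of independent random matrices}

Fix integers $r\geq1$ and $K\geq2$. For each $n$, let $\mathcal F$ be a finite deterministic set of \emph{factors}. A factor $e$ has an arity $q_e\in\{2,\dots,K\}$ and a tuple of vertices $(i_1,\dots,i_{q_e})\in[n]^{q_e}$, with repetitions allowed. At most $K$ factors have the same tuple. The factor carries random $r\times r$ weights $x_e=(x_{e,\alpha\beta})_{\alpha\neq\beta}$. With $E_{ij}$ denoting matrix units, put
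$$
X_e=\sum_{\alpha\neq\beta}E_{i_\alpha i_\beta}\otimes x_{e,\alpha\beta},\qquad
|x_e|=\sum_{\alpha\neq\beta}|x_{e,\alpha\beta}|,\qquad
C_e=\E X_e,\qquad C=\sum_eC_e.
$$
We assume that the $x_e$ are independent and that
\begin{gather}
\E|x_e|^2\leq Kn^{1-q_e},\qquad |\E x_e|\leq Kn^{1-q_e},\label{H1}\\
\lim_{L\to\infty}\limsup_{n\to\infty}\ \max_e\ n^{q_e-1}\E\big[|x_e|^21_{|x_e|>L}\big]=0.\label{H2}
\end{gather}
The non-backtracking operator of the sum $\sum_eX_e$ is the block matrix
$$B=(1_{e\neq e'}X_{e'})_{e,e'\in\mathcal F}.$$
Suppose, for example, that the summands are $H_{ij}E_{ij}+H_{ji}E_{ji}$ for $i<j$. Then $\Tr B^k=\Tr B_H^k$ for all $k\geq1$, so $B$ and $B_H$ have the same nonzero eigenvalues.

A \emph{step} $s=(e,\alpha,\beta)$, $\alpha\neq\beta$, leads from $i_\alpha$ to $i_\beta$. It has weight $x_s=x_{e,\alpha\beta}$ and centered weight $\xo_s=x_s-\E x_s$. A \emph{path} is a sequence of consecutive steps with distinct factors and distinct vertices. A \emph{closed path} is the same, except that the last vertex equals the first. A \emph{cycle} is a closed path of length at least two, taken up to rotation. For a path $\pi$ we write $x_\pi$ and $\xo_\pi$ for the ordered products of its weights and of its centered weights. For a cycle we fix any starting point. The second moment radius is
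\begin{equation}\label{sigma}
\sigma=\limsup_{k\to\infty}\limsup_{n\to\infty}\Big(\frac1n\sum_{\pi\text{ path of length }k}\E|x_\pi|^2\Big)^{1/(2k)}.
\end{equation}
It is finite by \eqref{H1}. Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{H1} and \eqref{H2}, and put $Z(u)=\det(I-uB)$. Let
$$
\Pi_\ell(u)=e^{u\Tr C+\frac{u^2}{2}\sum_e\Tr C_e^2}\det(I-uC)\prod_{|\gamma|\leq\ell}\det(I-u^{|\gamma|}\xo_\gamma),
$$
where $\gamma$ runs over cycles and $|\gamma|$ is the length. Let $R<1/\sigma$ and $f\in\mathcal T_\sigma$.
\begin{enumerate}
\item The random variables $\sup_{|u|\leq R}|Z(u)|$ are tight.
\item As $n\to\infty$ and then $\ell\to\infty$, both $\sup_{|u|\leq R}|Z(u)-\Pi_\ell(u)|$ and
$$
\Lambda_f(B)-\Lambda_f(C)-\sum_{|\gamma|\leq\ell}\ \sum_{\lambda:\ \det(\lambda^{|\gamma|}-\xo_\gamma)=0}f(\lambda)
$$
tend to zero in probability. Roots are counted with multiplicity.
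\item If the limit superior in \eqref{H2} vanishes for every $L>0$, then $\Lambda_f(B)-\Lambda_f(C)\to0$ in probability.
\end{enumerate}
\end{theorem}

Consider, for instance, a block model with finitely many types of limiting proportions $p_a>0$, edge probabilities $d_{ab}/n$ and real weights $\xi_{ab}$ of finite variance. Then $\sigma^2$ is the spectral radius of $(d_{ab}p_b\E\xi_{ab}^2)$, and the deterministic outliers are eigenvalues of $(d_{ab}p_b\E\xi_{ab})$. With unit weights and $\sigma\geq1$ the cycles contribute no outliers, and we recover the location of the outliers found in \cite{BLM}.

The main difficulty is tightness, since $Z$ need not have a second moment. We start from $C$ and replace the means $C_e$ by the summands $X_e$ one at a time. The non-backtracking Green function then evolves almost as a martingale. The estimates close when its entries are measured in $\ell^2$ and its diagonal in $\ell^1$. A bounded number of summands are too large for this argument. We multiply them by a small complex variable, and restore them afterwards using that the determinant has bounded degree in this variable. In this way we can insert a small batch of summands, at the price of a large constant. Analyticity then reduces the Green function to words of fixed length on a slightly smaller disk, and this recovers the bounds needed for the next batch.

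The passage from tightness to traces of fixed powers follows \cite{BCG,Coste,Han}. Formula \eqref{IB} below is a form of the weighted Ihara--Bass formula \cite{BC,WF}. Following a resolvent up to a stopping time is familiar for Brownian flows \cite{vSW}. The lower bound in Theorem \ref{thmW}(1) uses the log-determinant argument of McKenzie \cite{McK}.

\begin{remark}
The bounds \eqref{H1} exclude narrow band matrices and localized perturbations. We obtain no rate of convergence. We prove that eigenvalues reach the circle of radius $\sigma$ only in Theorem \ref{thmW}(1).
\end{remark}

\subsection{Products of Wigner and elliptic matrices}

If $X_e^2=0$ for every $e$, then $Z(u)=\det(I-u\sum_eX_e)$. Thus Theorem \ref{main} also applies to some ordinary characteristic polynomials. This settles the question of \cite{Han} mentioned above, together with its sparse version.

\begin{corollary}\label{cor}
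Fix $m\geq2$. Let $W^1,\dots,W^m$ be $n\times n$ matrices whose entries satisfy \eqref{lind}, and suppose that the pairs $(W^l_{ij},W^l_{ji})$, $i\leq j$, $l\leq m$, are independent. Let $C^1,\dots,C^m$ be deterministic with entries bounded by $K/n$. Then, for every $f\in\mathcal T_1$,
$$
\Lambda_f\big((W^1+C^1)\cdots(W^m+C^m)\big)-\Lambda_f(C^1\cdots C^m)\to0
$$
in probability. In particular $\rho(W^1\cdots W^m)\leq1+o_{\PP}(1)$.
\end{corollary}

\section{Adding one summand}

A \emph{system} consists of square matrices $X_1,\dots,X_N$, its summands, and a further matrix $Y$, its free part. Put
$$
\mathcal L=\begin{pmatrix}I-Y&X_1&\cdots&X_N\\ I&I+X_1&&\\ \vdots&&\ddots&\\ I&&&I+X_N\end{pmatrix},\qquad Z=\det\mathcal L.
$$
If $Z\neq0$, the Green function $G$ is the upper left block of $\mathcal L^{-1}$, and $\hG=G-I$. The entries of $ZG$ are cofactors of $\mathcal L$, so $ZG$ is always defined.

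\begin{lemma}\label{algebra}
If $Y=0$, then $Z=\det(I-B)$. Whenever the inverses exist,
\begin{equation}\label{IB}
G^{-1}=I-Y-\sum_eX_e(I+X_e)^{-1},\qquad Z=\det(G^{-1})\prod_e\det(I+X_e).
\end{equation}
Adjoining a summand $X$ changes $(Z,G)$ to
\begin{equation}\label{add}
Z\det(I-\hG X),\qquad G+GX(I-\hG X)^{-1}G.
\end{equation}
Subtracting $A$ from the free part changes $(Z,G)$ to
\begin{equation}\label{sub}
Z\det(I+GA),\qquad (I+GA)^{-1}G.
\end{equation}
For the system $((uX_e),uY)$, the coefficient of $u^k$ in $G$ is the sum of all words of length $k$ in $Y,X_1,\dots,X_N$ in which no $X_e$ occurs twice in a row.
\end{lemma}

\begin{proof}
The first claim and \eqref{IB} are the two Schur complement formulas for $\mathcal L$. They imply \eqref{sub}. They also imply \eqref{add}, because
$$I-GX(I+X)^{-1}=(I-\hG X)(I+X)^{-1},\qquad I+X=(I-\hG X)+GX.$$
By continuity, the matrices $I+X_e$ and $I+X$ need not be invertible in \eqref{add} and \eqref{sub}. For the last claim, start from $(I-uY)^{-1}$ and iterate \eqref{add}. The expansion $G+GXG+GX\hG XG+\cdots$ splits a word at the occurrences of the new letter.
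\end{proof}

Applying $s\leq e^{(s^2-1)/2}$ to the singular values of $I-A$ gives
\begin{equation}\label{det}
\max\big(|\det(I-A)|,\ e^{-1/2}\|\adj(I-A)\|_{\mathrm{op}}\big)\leq\exp\big(-\operatorname{Re}\Tr A+\tfrac12|A|^2\big).
\end{equation}

Fix a deterministic vector $v=(v_a)_{a\leq n}$ of $r\times r$ blocks with $|v|\leq1$. It is needed only for Theorem \ref{thmW}(3). For an $n\times n$ matrix $A$ of such blocks, put
\begin{gather*}
w_a(A)^2=\sum_b|A_{ab}|^2+\sum_b|A_{ba}|^2+n|(Av)_a|^2,\qquad d_a(A)=|A_{aa}|,\\
\|A\|=\Big(\sum_aw_a(A)^2\Big)^{1/2}+\sum_ad_a(A).
\end{gather*}
We write $w_a^0$ and $\|\cdot\|_0$ for these quantities when $v=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rankone}
\|G(E_{ab}\otimes y)G\|\leq3\,w_a(G)\,|y|\,w_b(G).
\end{equation}

To obtain estimates that are uniform in complex parameters, we let the blocks be functions. Let $\mathcal A$ be the Hilbert space of $r\times r$ matrix functions $y=\sum_{k\in\mathbb Z^3}y_k\zeta^k$ on the torus $\mathbb T^3$, with norm
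$$|y|^2=c_0\sum_k(1+|k|)^4|y_k|^2.$$
Scalar functions are normed in the same way. We have $\sum_k(1+|k|)^{-4}<\infty$ and $(1+|k+l|)^2\leq2(1+|k|)^2+2(1+|l|)^2$. Hence, by Young's inequality, we can fix $c_0$ so that
$$|yy'|\leq|y||y'|,\qquad \sup_\zeta|y(\zeta)|\leq|y|.$$
For blocks in $\mathcal A$, the quantities $|x_e|$, $w_a$, $d_a$ and $\|\cdot\|$ are computed with this norm. Inequality \eqref{rankone} remains valid.

\section{Adding a batch of summands}

This section contains the main estimate. Its failure probability involves the initial system only through $\eta$ and $D$.

\begin{proposition}\label{batch}
Fix an integer $p\geq1$ and $\eta_0>0$. Let $\nu>0$, $0<\eta\leq\eta_0$ and $D\geq\eta$, and put $\varepsilon=\nu\eta(1+\nu D)$. Consider a deterministic system whose blocks are polynomials in $(\zeta_1,\zeta_2)$, with $Z\neq0$ on the torus. Suppose that $V\subset[n]$ satisfies
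\begin{equation}\label{hyp}
|V|+\sum_{a\in V}w_a(G)^2\leq\eta^2n,\qquad \sum_{a\in V}d_a(\hG)\leq D\sqrt n.
\end{equation}
Take new factors of arities between $2$ and $K$, at most $K$ per tuple, with all their vertices in $V$. Suppose that their weights are independent across factors, lie in $\mathcal A$, do not depend on $\zeta_3$, and satisfy
$$\E|x_e|^2\leq\nu^2n^{1-q_e},\qquad |\E x_e|\leq\nu n^{1-q_e}.$$
Let $(Z',G')$ be obtained by adjoining the new $X_e$ and subtracting their means from the free part. For $n\geq n_0$, with probability at least $1-c\varepsilon^p$,
$$
|Z'(\zeta)|+n^{-1/2}\|(Z'G'-Z'G)(\zeta)\|\leq M|Z(\zeta)|\qquad\text{for all }\zeta\in\mathbb T^3.
$$
Here $c$ depends only on $K,r,p,\eta_0$, while $M$ and $n_0$ depend only on these and on $\nu,\eta,D$.
\end{proposition}

\begin{proof}
Constants hidden in $\lesssim$ depend only on $K,r,p,\eta_0$. Those in $O(\cdot)$ may also depend on $\nu,\eta,D$.

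\emph{Step 1: one factor.} For any Green function $G$, put
$$\fm_a=1+w_a(G)^2+\eta^2D^{-1}\sqrt n\,d_a(\hG).$$
For a factor $e$ with vertices $i_1,\dots,i_q$, put
$$
J_e=|x_e|\prod_\alpha\fm_{i_\alpha}^{1/2},\qquad
g_e=\frac{D}{\eta^2\sqrt n}+\sum_{\alpha\neq\beta}\frac{|\hG_{i_\alpha i_\beta}|}{(\fm_{i_\alpha}\fm_{i_\beta})^{1/2}},\qquad \kappa_e=g_eJ_e.
$$
Then $|\hG_{i_\alpha i_\beta}|\leq g_e(\fm_{i_\alpha}\fm_{i_\beta})^{1/2}$ for all $\alpha,\beta$, including $\alpha=\beta$. Since the weights have $\alpha\neq\beta$, we also have $\sum_{\alpha\neq\beta}(\fm_{i_\alpha}\fm_{i_\beta})^{1/2}|x_{e,\alpha\beta}|\leq J_e$. Multiplying out and using \eqref{rankone}, we obtain for $k\geq0$
\begin{equation}\label{powers}
\|GX_e(\hG X_e)^kG\|\leq3J_e\kappa_e^k,\qquad |\Tr(\hG X_e)^{k+1}|\leq\sqrt r\,\kappa_e^{k+1}.
\end{equation}
Moreover $J_e\leq\kappa_e\eta\sqrt n$, because $D\geq\eta$.

Let $\kappa_0=1/(8p)$, and let $Q\geq1$ be chosen later. Choose $\omega_0>0$ so that the function $\omega_0\zeta_3$ has norm $\kappa_0/Q$. Define
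$$
\omega_e=\begin{cases}1,&\kappa_e\leq\kappa_0,\\ \omega_0\zeta_3,&\kappa_0<\kappa_e\leq Q,\\ 0,&\kappa_e>Q.\end{cases}
$$
Then $|\omega_ex_e|\leq\min(1,\kappa_0/\kappa_e)|x_e|$. Let $(Z^+,G^+)$ result from adjoining $\omega_eX_e$. By \eqref{powers}, the geometric and logarithmic series for \eqref{add} converge, and $Z^+$ does not vanish. They give
\begin{gather}
\|G^+-G\|\leq\frac{\eta\sqrt n}{2p},\qquad \|G^+-G-GX_eG\|\lesssim\kappa_eJ_e,\label{stepG}\\
\sup_{\mathbb T^3}\big|\log|Z^+/Z|+\operatorname{Re}\Tr\hG X_e\big|\lesssim\kappa_e^2.\label{stepZ}
\end{gather}
When $\kappa_e>\kappa_0$, the last two bounds follow by estimating the terms separately. The constants do not depend on $Q$.

\emph{Step 2: the process.} Number the new factors $1,\dots,N$, and let $(Z_0,G_0)$ be the given system. At time $e-\frac12$, subtract $C_e$ from the free part. At time $e$, adjoin $\omega_eX_e$, where $J_e,\kappa_e,\omega_e$ are computed from $G_{e-1/2}$.

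For $t_0\leq t_1$, define $\Delta(t_0,t_1)$ by the formula for $\|A\|$, with each $|A_{ab}|$ and each $|(Av)_a|$ replaced by its maximum over $A=G_t-G_{t_0}$, $t_0\leq t\leq t_1$. This quantity is subadditive over consecutive intervals. Let $\tau$ be the first time at which $\Delta(0,\tau)>\eta\sqrt n$, and let $\tau=N$ if there is no such time. We stop the process at $\tau$.

Before $\tau$, the blocks of $G_t$ indexed by $V$ are $O(\sqrt n)$, while $|\E x_e|=O(1/n)$. So the series for \eqref{sub} converges, and a subtraction changes $G_t$ by $O(1)$ in norm. For large $n$ the process is therefore well defined, and all its jumps have norm at most $\eta\sqrt n/(2p)$. In particular $\Delta(0,\tau)\leq2\eta\sqrt n$.

Let $\bar G_{ab}=\max_{t\leq\tau}|(G_t)_{ab}|$. Compute $\bar w_a$, $\bar d_a$ and $\bar\fm_a$ from entrywise maxima in the same way. By \eqref{hyp}, $\sum_{a\in V}\bar\fm_a\lesssim\eta^2n$.

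Let $\E_e$ denote expectation over $x_e$ alone. From now on, sums involving $\kappa_e$ or $J_e$ run over the factors with $e-\frac12<\tau$, a condition that does not involve $x_e$. After the denominators in $g_eJ_e$ are cancelled, both $J_e$ and $\kappa_e$ are increasing in the $\fm_a$ and the $|\hG_{ab}|$. Bounding these by their maxima and summing over tuples in $V^q$, we obtain on every trajectory
\begin{equation}\label{sums}
\begin{gathered}
\sum_e\E_eJ_e^2\lesssim\sum_{q=2}^K\nu^2n^{1-q}(\eta^2n)^q\lesssim\nu^2\eta^4n,\\
\sum_e\E_e\kappa_e^2\lesssim\nu^2D^2+\sum_{q=2}^K\nu^2n^{1-q}(\eta^2n)^{q-1}\lesssim\nu^2D^2.
\end{gathered}
\end{equation}
In the same way,
\begin{equation}\label{means}
\sum_e|\E x_e|^2\prod_\alpha\bar\fm_{i_\alpha}=O(1).
\end{equation}

\emph{Step 3: the increments.} Write $\widetilde G=G_{e-1/2}$. By \eqref{sub} and \eqref{stepG},
\begin{align*}
G_{e-1/2}-G_{e-1}&=-\widetilde GC_e\widetilde G-\widetilde GC_eG_{e-1}C_e\widetilde G,\\
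G_e-G_{e-1/2}&=\widetilde GC_e\widetilde G+\widetilde G(X_e-C_e)\widetilde G+R_e,\qquad \|R_e\|\lesssim\kappa_eJ_e.
\end{align*}
Let $t_0\leq\tau$ be a stopping time. We estimate the contribution of each term to $\Delta(t_0,\tau)$, conditionally on the past at $t_0$.

The terms $\pm\widetilde GC_e\widetilde G$ cancel, except possibly one at each end of a partial sum. Uniformly in $e$, the $(a,b)$ block of such a term is at most $\frac\nu n\max_{i\in V}\bar G_{ai}\max_{j\in V}\bar G_{jb}$. The analogous bound holds after multiplication by $v$. By Cauchy--Schwarz, these terms contribute $O(1)$.

The term containing $C_e$ twice has norm at most $3|\E x_e|^2\prod_\alpha\bar\fm_{i_\alpha}$, by \eqref{rankone} and $\bar G_{ab}\leq\bar w_a$. By \eqref{means}, these terms also contribute $O(1)$. By \eqref{sums} and Cauchy--Schwarz, the $R_e$ contribute $\lesssim\nu^2D\eta^2\sqrt n$ in expectation.

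The remaining terms are martingale differences. Doob's $L^2$ inequality, applied to each entry, and \eqref{sums} bound their expected contribution to the $\ell^2$ part of $\Delta$ by a constant times $\nu\eta^2\sqrt n$. For the diagonal part we use Lenglart's inequality: a Hilbert space valued martingale $\mathcal M$ started at zero satisfies $\E\max|\mathcal M|\leq3\,\E\langle\mathcal M\rangle^{1/2}$, where $\langle\mathcal M\rangle$ is its predictable quadratic variation. In our case
$$
\sum_a\langle\mathcal M_{aa}\rangle^{1/2}\lesssim\frac{\nu}{\sqrt n}\sum_a\Big(\sum_{i\in V}\bar G_{ai}^2\sum_{j\in V}\bar G_{ja}^2\Big)^{1/2}\lesssim\nu\eta^2\sqrt n.
$$
Altogether, for large $n$,
\begin{equation}\label{restart}
\E\big[\Delta(t_0,\tau)\mid\text{past at }t_0\big]\lesssim\varepsilon\eta\sqrt n.
\end{equation}

\emph{Step 4: the good event.} We iterate \eqref{restart}, as in the Hoffmann-J\o rgensen inequality. Put $t_0=0$, and let $t_{l+1}$ be the first time $t\leq\tau$ with $\Delta(t_l,t)>\eta\sqrt n/(2p)$. The bound on the jumps gives $\Delta(t_l,t_{l+1})\leq\eta\sqrt n/p$. Hence $\Delta(0,\tau)>\eta\sqrt n$ forces $t_1,\dots,t_p$ to exist. By \eqref{restart} and Markov's inequality, this has probability $\lesssim\varepsilon^p$.

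By \eqref{sums}, we can choose $Q$ so that $\sum_e\kappa_e^2\leq Q^2$ with probability at least $1-\varepsilon^p$. On this event no $\omega_e$ is zero, and at most $Q^2/\kappa_0^2$ of them differ from one.

A subtraction multiplies $Z$ by $\det(I-\widetilde GC_e)^{-1}$. The logarithm of this factor is
$$\Tr(\widetilde G-I)C_e+\Tr C_e+O\Big(|\E x_e|^2\prod_\alpha\bar\fm_{i_\alpha}\Big).$$
We have $\sum_e|\Tr C_e|=O(1)$, since only tuples with a repeated vertex contribute. Together with \eqref{stepZ} and \eqref{means}, this gives, on the events above and uniformly on the torus,
$$
\log|Z_N/Z_0|=-\operatorname{Re}\sum_e\Tr\big[(G_{e-1/2}-I)(X_e-C_e)\big]+O(1).
$$
The sum is a martingale. By \eqref{powers} and \eqref{sums}, its norm as a function on the torus has second moment $O(1)$. It is therefore $O(1)$ outside a further event of probability $\varepsilon^p$. Thus, with probability at least $1-c\varepsilon^p$, at every point of the torus,
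\begin{equation}\label{damped}
|Z_N|+n^{-1/2}\|Z_NG_N-Z_NG_0\|=O(|Z_0|).
\end{equation}

\emph{Step 5: removing the multipliers.} Fix a realization in this event and fix $(\zeta_1,\zeta_2)$. In the final system, replace every multiplier $\omega_0\zeta_3$ by a complex variable $y$. This variable occurs, linearly, in at most $rKQ^2/\kappa_0^2$ columns of $\mathcal L$. Hence $Z_N$ and $Z_NG_N-Z_NG_0$ become polynomials in $y$ of degree $O(1)$. They satisfy \eqref{damped} on $|y|=\omega_0$. By Cauchy's estimates they satisfy it at $y=1$, with a larger constant. At $y=1$ the system is $(Z',G')$.
\end{proof}

\section{Words of fixed length}

We return to the setting of Theorem \ref{main}. For a deterministic set $F\subset\mathcal F$, consider the system with summands $uX_e$, $e\in F$, and free part $u\sum_{e\notin F}C_e$. Denote its determinant and Green function by
$$Z_F(u),\qquad G_F(u)=I+\sum_{k\geq1}u^kH_F^{(k)}.$$
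Thus $Z_{\mathcal F}=Z$ and $Z_\emptyset(u)=\det(I-uC)$. The blocks of $C$ are $O(1/n)$, so $|C|$ and $\Tr C$ are bounded.

\subsection{Truncation}

Put $x_e^>=x_e1_{|x_e|>L}-\E[x_e1_{|x_e|>L}]$ and $x_e^L=x_e-x_e^>$. The weights $x_e^L$ are bounded and have the same means as the $x_e$. By \eqref{H2}, there are $\delta_L>0$ with $\delta_L\to0$ such that $\E|x_e^>|^2\leq\delta_L^2n^{1-q_e}$ for large $n$. A superscript $L$ refers to the truncated weights.

\begin{lemma}\label{trunc}
For fixed $k$, both $\Tr B^k-\Tr(B^L)^k$ and $n^{-1/2}\|H_F^{(k)}-H_F^{(k),L}\|$ tend to zero in probability as $n\to\infty$ and then $L\to\infty$.
\end{lemma}

\begin{proof}
Consider the weights $u(x_e^L+yx_e^>)$, $e\in F$, with $u=\varrho\zeta_1$ and $y=\zeta_2/\delta_L$. Apply Proposition \ref{batch} with $p=1$ and $V=[n]$, starting from the system with free part $uC$ and no summands. For small $\varrho$, the Neumann series for $(I-uC)^{-1}$ shows that \eqref{hyp} holds with $\eta=D$ depending only on $K$ and $r$. We can take $\nu=O(\varrho)$, independently of $L$.

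By the maximum principle, with probability $1-O(\varrho)$ the polynomials $Z_F$ and $n^{-1/2}Z_F\hG_F$ are bounded on $\{|u|\leq\varrho,\ |y|\leq1/\delta_L\}$. The bound does not depend on $L$. By the Schwarz lemma, each of their Taylor coefficients in $u$ changes by $O(\delta_L)$ between $y=0$ and $y=1$. Since $Z_F(0)=1$, the same holds for the coefficients of $\log Z_F$ and of $n^{-1/2}\hG_F$. Now let $L\to\infty$ and then $\varrho\to0$. The claim on traces is the case $F=\mathcal F$.
\end{proof}

\subsection{Counting walks}

Expand each weight as $x_s=\xo_s+\E x_s$. Then $H_F^{(k)}$ and $\Tr B^k$ become sums over \emph{walks}, that is, sequences of consecutive steps, each marked as random or deterministic. Two consecutive random steps belong to different factors.

To a family of walks we attach a \emph{diagram}, a bipartite multigraph with the following nodes and links.
\begin{itemize}
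\item Each visited vertex is a node.
\item Each factor used by a random step is a node. It is linked to $i_\alpha$ for every position $\alpha$ used by such steps.
\item Each occurrence of a deterministic step is a separate node, linked to its two endpoints.
\end{itemize}
Every walk traces a non-backtracking walk in the diagram. Let $\chi$ be the number of nodes minus the number of links. The \emph{cost} of the family is
$$\prod_{\text{factor nodes }e}n^{1-q_e}\prod_{\text{deterministic steps }s}|\E x_s|.$$

\begin{lemma}\label{count}
Fix the number and the lengths of the walks. The total cost of the families with a given $\chi$, and with $j$ distinct visited vertices prescribed, is $O(n^{\chi-j})$.
\end{lemma}

\begin{proof}
There are $O(1)$ shapes. Each vertex that is not prescribed contributes $n$. A factor node of arity $q$ with $l$ links can be chosen in $O(n^{q-l})$ ways, so it contributes $O(n^{1-l})$. A deterministic step with given endpoints contributes $O(n^{-1})$.
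\end{proof}

For bounded weights, the expectation of a product of entries of walk weights and their conjugates is at most a constant times the cost. Indeed, it vanishes if some factor has exactly one random step, and otherwise \eqref{H1} applies. The same bound holds for the covariance of two subfamilies, which vanishes unless they share a factor node. Boundedness is not needed if each factor has at most two random steps.

Fix $\sigma_1>\sigma$. In the rest of this section, $c$ may depend on $\sigma_1$ but not on $k$ or $L$. The steps from $a$ to $b$ satisfy $\sum_s\E|x_s|^2\leq c/n$. Removing the first step of a path, its last step, or both, we deduce from \eqref{sigma} that for fixed $k\geq1$ and large $n$,
\begin{equation}\label{paths}
\sum_{\pi\text{ starts or ends at }a}\E|x_\pi|^2\leq c\sigma_1^{2k},\qquad
\sum_{\pi:\,a\to b}\E|x_\pi|^2\leq\frac{c\sigma_1^{2k}}n.
\end{equation}
The sums are over paths of length $k$, and over closed paths when $a=b$. For deterministic $A,A'$, neither centering $x_s$ nor multiplying it by an indicator increases $\E|Ax_sA'|^2$. So \eqref{paths} also holds for $\xo_\pi$ and $\xo^L_\pi$.

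\begin{lemma}\label{words}
Let $R_0<1/\sigma$. There is a constant $c_*$ with the following property. Fix $\ell$, $t_*$ and $D>0$. Let $F_0\subset\dots\subset F_{t_*}$ and $V\subset[n]$ be deterministic, with $\liminf|V|/n>0$. Then, with probability $1-o(1)$, for all $t$,
\begin{equation}\label{rows}
\sum_{k=1}^\ell(1+k)^2R_0^k\Big(\sum_{a\in V}w_a^0(H_{F_t}^{(k)})^2\Big)^{1/2}\leq c_*\sqrt{|V|}.
\end{equation}
With probability at least $1-c_*/D-o(1)$, for all $t$,
\begin{equation}\label{diag}
\sum_{k=1}^\ell(1+k)^2R_0^k\sum_ad_a(H_{F_t}^{(k)})\leq D\sqrt n.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\sigma_1>\sigma$ with $R_0\sigma_1<1$. By Lemma \ref{trunc}, it suffices to treat the truncated weights, with $c_*$ independent of $L$.

The sum $\sum_{a\in V}w_a^0(H_F^{(k)})^2$ runs over pairs of walks with the same endpoints. If their diagram is a tree, both walks follow the unique geodesic. They are then the same path, with no deterministic step. All other pairs have $\chi\leq0$. By \eqref{paths}, the expectation is at most $c\sigma_1^{2k}|V|+O(1)$. The variance involves only connected diagrams, so it is $O(n)$. Chebyshev's inequality gives \eqref{rows}.

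For \eqref{diag}, call a walk from $a$ to $a$ a \emph{lasso} if all its steps are random and its diagram has $\chi=0$. A lasso follows a possibly empty stem, winds around a circuit, and returns along the stem.

Suppose that two closed walks from $a$ have a joint diagram with $\chi=0$. Then each of them covers the whole diagram, so both are lassos. Hence the part $A_a$ of $(H_F^{(k)})_{aa}$ that comes from other walks satisfies $\E\sum_a|A_a|^2=O(1/n)$. This gives $\E\sum_a|A_a|=O(1)$. A lasso that winds at least twice uses each of its factors at least twice. By Lemma \ref{count}, the total expected absolute weight of these lassos is also $O(1)$.

A lasso that winds once has the form $\pi\gamma\pi'$. Here $\pi$ and $\pi'$ are paths of the same length $j\geq0$ through the same factors in opposite order, and $\gamma$ is a path or closed path of length $k-2j\geq1$ through other factors. The path $\pi'$ is the reverse of $\pi$, except possibly for the position at which it enters its first factor. So each of $\pi,\pi'$ determines the other up to $K$ choices, and
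$$\sum_{\pi,\pi'}\E|\xo_\pi||\xo_{\pi'}|\leq cn\sigma_1^{2j}.$$

Given $\pi$ and $\pi'$, let $\Gamma_t$ be the sum of $\xo_\gamma$ over the admissible $\gamma$ with all factors in $F_t$. This is a martingale in $t$, independent of the weights of $\pi$ and $\pi'$. In $\E|\Gamma_{t_*}|^2$, the pairs that are neither equal nor reverse to each other contribute $O(n^{-2})$, by Lemma \ref{count} with the endpoints prescribed. Doob's inequality and \eqref{paths} give $\E\max_t|\Gamma_t|\leq c\sigma_1^{k-2j}n^{-1/2}$ for large $n$. Therefore
$$\E\max_t\sum_ad_a(H_{F_t}^{(k)})\leq ck\sigma_1^k\sqrt n+O(1).$$
Markov's inequality proves \eqref{diag}.
\end{proof}

\begin{lemma}\label{traces}
We have $\Tr B=0$. For fixed $k\geq2$,
$$
\Tr B^k=\Tr C^k-1_{k=2}\sum_e\Tr C_e^2+\sum_{\gamma:\ |\gamma|\text{ divides }k}|\gamma|\Tr\xo_\gamma^{\,k/|\gamma|}+o_{\PP}(1).
$$
\end{lemma}

\begin{proof}
The diagonal blocks of $B$ vanish. For $k\geq2$, first assume that the weights are bounded. The trace runs over closed walks in which cyclically consecutive factors differ.

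The purely deterministic walks give the first two terms, up to $O(1/n)$. For $k=2$ this is exact. For $k\geq3$, two consecutive steps in one factor have total cost at most $\sum_e|\E x_e|^2=O(1)$, and the other steps then cost $O(1/n)$. The purely random walks whose diagram is a circuit give the third term.

Consider the remaining walks. Their diagrams have no leaves. If such a diagram is a circuit, it contains a deterministic step and is traversed once, so the weight has mean zero. Otherwise $\chi\leq-1$. The total mean is thus $O(1/n)$. Two of these walks that share a factor node have a joint diagram with $\chi\leq-1$, so the variance is $O(1/n)$ as well.

To remove the truncation, use Lemma \ref{trunc} on the left side. On the right side, telescoping gives $\E\sum_{|\gamma|\leq k}|\xo_\gamma-\xo_\gamma^L|^2=O(\delta_L^2)$, while $\E\sum_{|\gamma|\leq k}|\xo_\gamma|^2=O(1)$. By Cauchy--Schwarz, this controls the terms with $|\gamma|<k$. For $|\gamma|=k$, cycles with different sets of factors are orthogonal, and each set carries $O(1)$ cycles. These terms therefore change by $O(\delta_L)$ in $L^2$.
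\end{proof}

\section{Tightness and the product over cycles}

\begin{proposition}\label{tight}
For $R<1/\sigma$, the random variables
$$\sup_{|u|\leq R}\big(|Z(u)|+n^{-1/2}\|Z(u)\hG_{\mathcal F}(u)\|\big)$$
are tight.
\end{proposition}

\begin{proof}
Fix $R<R_0<1/\sigma$, a number $D\geq1$ and a large integer $T$. Split $[n]$ into $T$ intervals of nearly equal length. Group the factors according to the set of intervals that their vertices meet. This gives a fixed number $t_*\leq T^K$ of batches, some possibly empty. The vertices of batch $t$ lie in a set $V_t$ with $n/(2T)\leq|V_t|\leq2Kn/T$. Let $F_t$ be the union of the first $t$ batches, and write $Z_t=Z_{F_t}$ and $G_t=G_{F_t}$.

Choose radii $R_0>R_1>\dots>R_{t_*}=R$. For deterministic constants $M_t$ defined recursively below, let $\mathcal E_t$ be the event
$$\sup_{|u|\leq R_t}\big(|Z_t(u)|+n^{-1/2}\|Z_t(u)\hG_t(u)\|\big)\leq M_t.$$
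Since $Z_0\hG_0=u\adj(I-uC)C$, inequality \eqref{det} gives an $M_0$ for which $\mathcal E_0$ always holds. Let $\Omega_t$ be the event that $F_t$ satisfies \eqref{diag}, and satisfies \eqref{rows} for $V=V_{t+1}$ and $V=[n]$. The value of $\ell$ is chosen below. Both events depend only on the first $t$ batches. We condition on these batches and assume that both events hold.

Put $R_t'=(R_t+R_{t+1})/2$. The holomorphic functions on $\{|u|<R_t\}$ that are bounded by $M_t$ and equal to one at zero form a compact set. Each of them has no zero on some circle of radius in $(R_{t+1},R_t')$, and the same circle works for all nearby functions. By compactness, there is such a radius $\varrho$, taken from a fixed finite set, for which $1/Z_t(\varrho\zeta_1)$ has norm at most a deterministic constant $M_t'$.

Let $P(u)=\sum_{k=1}^\ell u^kH_{F_t}^{(k)}$. The polynomial $Z_t(\hG_t-P)$ is divisible by $u^{\ell+1}$. On $|u|\leq R_t$, its norm $\|\cdot\|_0$ is at most $M_t(1+c_*+D)\sqrt n$. Set $u=\varrho\zeta_1$ and regard the blocks as elements of $\mathcal A$. Cauchy's estimates give
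$$
\|\hG_t-P\|_0\leq\sqrt{c_0}\,M_t'M_t(1+c_*+D)\sqrt n\sum_{k>\ell}(1+k)^2(R_t'/R_t)^k.
$$
For large $\ell$ this is at most $\sqrt{n/T}$. Combining this with \eqref{rows} and \eqref{diag}, we obtain
$$
|V_{t+1}|+\sum_{a\in V_{t+1}}w_a^0(G_t)^2\leq\frac{cn}T,\qquad \sum_ad_a(\hG_t)\leq cD\sqrt n.
$$
The constant $c$ does not depend on $M_t$, $T$ or $D$.

Cauchy's estimates also bound $\sum_a|(G_tv)_a|^2$ by a deterministic constant that does not depend on $\ell$. After multiplying $v$ by a small deterministic number, this sum is at most $1/T$. Then \eqref{hyp} holds, with $\eta^2=(c+1)/T$ and with $cD$ in place of $D$.

Apply Proposition \ref{batch} to batch $t+1$, with weights $\varrho\zeta_1x_e$, $p=2K+1$ and $\eta_0=1$. The parameter $\nu$ depends only on $K$ and $R_0$. Undoing the scaling of $v$ only changes the constant $M$. The conclusion bounds $Z_{t+1}$ and
$$Z_{t+1}\hG_{t+1}=(Z_{t+1}/Z_t)\,Z_t\hG_t+(Z_{t+1}G_{t+1}-Z_{t+1}G_t)$$
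on $|u|=\varrho$, and hence inside this circle. This defines $M_{t+1}$ so that, for large $n$,
$$\PP\big((\mathcal E_t\cap\Omega_t)\setminus\mathcal E_{t+1}\big)\leq c'(D/\sqrt T)^{2K+1},$$
where $c'$ does not depend on $T$ or $D$.

The constants $M_t$ do not depend on $\ell$, so one value of $\ell$ serves for all $t$. By Lemma \ref{words},
$$\limsup_{n\to\infty}\PP(\mathcal E_{t_*}^c)\leq c_*/D+c'D^{2K+1}T^{-1/2}.$$
This is arbitrarily small if we choose first $D$ and then $T$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) is contained in Proposition \ref{tight}.

For (2), fix $R<R'<1/\sigma_1<1/\sigma$. By \eqref{det}, for $|u|\leq R'$,
$$
\log|\Pi_\ell(u)|\leq c+\sum_{k\leq\ell}\Big(R'^k\Big|\sum_{|\gamma|=k}\Tr\xo_\gamma\Big|+R'^{2k}\sum_{|\gamma|=k}|\xo_\gamma|^2\Big).
$$
By \eqref{paths}, $\E\sum_{|\gamma|=k}|\xo_\gamma|^2\leq c\sigma_1^{2k}$ for large $n$. Two correlated cycles have the same factors, and their diagram has $\chi\leq-1$ unless they are equal or reverse to each other. So the second moment of $\sum_{|\gamma|=k}\Tr\xo_\gamma$ is at most $c\sigma_1^{2k}+O(1/n)$.

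Consequently, for each $\delta>0$ there is an $M$, independent of $\ell$, such that $Z$ and $\Pi_\ell$ are both bounded by $M$ on $|u|\leq R'$ with probability at least $1-\delta-o(1)$. By Lemma \ref{traces}, the Taylor coefficients of their logarithms agree up to order $\ell$, within $o_{\PP}(1)$. On this event, therefore,
$$\sup_{|u|\leq R}|Z-\Pi_\ell|\leq o_{\PP}(1)+2M\sum_{k>\ell}(R/R')^k.$$
This proves the first limit.

For the second, take $R$ so large that $f(\lambda)=0$ on a neighborhood of $\{|\lambda|\leq1/R\}$. Consider the compact set of holomorphic $\phi$ on $\{|u|<R\}$ with $|\phi|\leq M$ and $\phi(0)=1$. By Hurwitz's theorem, the map $\phi\mapsto\sum_{\phi(u)=0}f(1/u)$ is continuous on this set, hence uniformly continuous. We apply this to $Z$ and $\Pi_\ell$.

For (3), fix $k$ and $\delta>0$. If $|\gamma|=k$ and $|\xo_\gamma|>\delta^k$, then some step of $\gamma$ has $|\xo_s|>\delta$. By Markov's inequality, \eqref{H1} and the additional hypothesis, the expected number of such cycles tends to zero. So for each fixed $\ell$, the sum over cycles in (2) vanishes with probability $1-o(1)$.
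\end{proof}

\section{Wigner matrices, sparse graphs and products}

Deleting the diagonal of a matrix $C$ with entries $O(1/n)$ changes $\Tr C^k$ by $O(1/n)$ for each $k\geq2$. By \eqref{det}, it then changes $e^{u\Tr C}\det(I-uC)$ by $o(1)$, locally uniformly. Hence it changes $\Lambda_f(C)$ by $o(1)$, and we can ignore the diagonal of the mean.

\subsection{Outliers}

\begin{proof}[Proof of Theorem \ref{thmW}(2)]
Take $r=1$ and one factor for each pair $i<j$, with weights $H_{ij}$ and $H_{ji}$. Then \eqref{H1} holds, $\sigma=1$, and Theorem \ref{main}(3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmER}]
Use the same factors. Conditions \eqref{H1} and \eqref{H2} hold, the radius \eqref{sigma} is $(d\,\E\xi^2)^{1/2}$, and $\Lambda_f(C)\to f(\mu)$. Telescoping gives $\E\sum_{|\gamma|\leq\ell}|x_\gamma-\xo_\gamma|^2=O(1/n)$. We may therefore replace $\xo_\gamma$ by $x_\gamma$ in the sum over roots in Theorem \ref{main}(2).

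Now only cycles of the graph contribute, each with two orientations of equal weight. The numbers of cycles of lengths $k=3,\dots,\ell$ converge to independent Poisson variables with means $d^k/(2k)$, and these cycles are disjoint with probability $1-o(1)$; see \cite{Bol}. We can let $\ell\to\infty$, because $d^k\PP(|\xi_1\cdots\xi_k|>t^k)\leq(\sigma/t)^{2k}$. This proves convergence of the point process. The last formula is the probability that the limit has no point in $\{|\lambda|>t\}$. It is valid whenever the circle of radius $t$ almost surely carries no point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $H^l=W^l+C^l$ and $r=m$, and read $l+1$ modulo $m$. For each $l$ and $i<j$, take a factor with tuple $(i,j)$ and weights $H^l_{ij}E_{l,l+1}$ and $H^l_{ji}E_{l,l+1}$. For each $l$ and $i$, take a factor with tuple $(i,i)$ and weights $H^l_{ii}E_{l,l+1}$ and $0$. Since $m\geq2$, every $X_e^2$ vanishes. By \eqref{IB},
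$$Z(u)=\det\Big(I-u\sum_lH^l\otimes E_{l,l+1}\Big)=\det(I-u^mH^1\cdots H^m).$$
In the same way, $\det(I-uC)=\det(I-u^mC^1\cdots C^m)$. Along a path of nonzero weight, $l$ increases by one at each step. So the average in \eqref{sigma} tends to $m$, and $\sigma=1$. Apply Theorem \ref{main}(3) to $\lambda\mapsto f(\lambda^m)$.
\end{proof}

\subsection{The eigenvector}

\begin{proof}[Proof of Theorem \ref{thmW}(3)]
The claims on the eigenvalue follow from part (2). Write it as $1/u_n$. Put $G=G_{\mathcal F}$, $H^{(k)}=H_{\mathcal F}^{(k)}$ and $H^{(0)}=I$. The bound on $C$ gives $|v_a|=O(n^{-1/2})$. We claim that, in probability,
\begin{equation}\label{gram}
\langle H^{(k)}v,H^{(l)}v\rangle\to\sum_{j=0}^{\min(k,l)}\theta^{k+l-2j}.
\end{equation}

By Lemma \ref{trunc} we may truncate. By \eqref{lind}, the variances are then uniformly $(1+o(1))/n$. The inner product is a sum over two walks with a common start, with an extra factor $O(1/n)$ from $v$. By Lemma \ref{count}, its variance is $O(1/n)$, and only trees contribute to the limit of its mean. In a tree of nonzero expectation, the walks share $j$ random steps, and all their later steps are deterministic. The shared steps ending at a given vertex contribute $1+o(1)$. The later steps contribute $\langle C^{k-j}v,C^{l-j}v\rangle+o(1)$. This proves \eqref{gram}.

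Let $\Psi(u)=Z(u)G(u)v$ and $\Gamma(u,u')=\Psi(\bar u)^*\Psi(u')$. By Proposition \ref{tight}, $Z$ and $\Gamma$ are tight as holomorphic functions on the unit disk and bidisk. By part (2), any joint subsequential limit has $Z=(1-\theta u)\Phi$, where $\Phi$ has no zeros and $\Phi(0)=1$. By \eqref{gram} and analytic continuation, this limit satisfies
$$\Gamma(u,u')=\frac{\overline{\Phi(\bar u)}\,\Phi(u')}{1-uu'}.$$
Since $\Psi(0)=v$ and $u_n\to1/\theta$, the vector $\Psi(u_n)$ is nonzero with probability $1-o(1)$, and
$$|\langle v,\Psi(u_n)\rangle|^2/|\Psi(u_n)|^2\to1-\theta^{-2}.$$

Finally, $G=I+uS(I-uB_H)^{-1}S'$, where $S_{a,ij}=1_{a=i}H_{ij}$ and $S'_{ij,b}=1_{j=b}$. Hence $\Psi(u_n)=u_nS\adj(I-u_nB_H)S'v$, which is a multiple of $S\varphi=\psi$.
\end{proof}

\subsection{The spectral radius}

\begin{proof}[Proof of Theorem \ref{thmW}(1)]
The upper bound is part (2) with $C=0$. For the lower bound, let $\epsilon_n\to0$ slowly, and call an edge large if $|W_{ij}|>\epsilon_n$. By \eqref{lind}, we can arrange that the number $N$ of large edges and the sum of their squared moduli are both $o_{\PP}(n)$.

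In $\mathcal L$, restrict the block of each edge to its two endpoints, which does not change \eqref{IB}.  Eliminate the blocks of the edges that are not large. For $|u|\leq2$ this gives
$$Z(u)=\det\mathcal M(u)\prod_{i<j:\ |W_{ij}|\leq\epsilon_n}(1-u^2|W_{ij}|^2),$$
where $\mathcal M(u)$ has size $n+2N$. Each eliminated edge subtracts $(uX_e-u^2X_e^2)/(1-u^2|W_{ij}|^2)$ from the upper left block. The sums $\sum_j|W_{ij}|^21_{|W_{ij}|\leq\epsilon_n}$ tend to one in $L^2$, uniformly in $i$. It follows that
$$\sup_{|u|\leq2}\big|\mathcal M(u)-((1+u^2)I-uW)\oplus I_{2N}\big|^2=o_{\PP}(n).$$

Put $\phi_n=n^{-1}\log|Z|$. Since $|W|^2/n\to1$ in probability, \eqref{det} bounds $\phi_n$ above by a constant on $|u|\leq2$, with probability $1-o(1)$.

The spectral measure of $W$ converges to the semicircle law $\mu_{\mathrm{sc}}$ under the Lindeberg condition \eqref{lind}; see \cite[Theorem 2.9]{BS}. Bound $\log s$ by $\log(s+\delta)$, use the Hoffman--Wielandt inequality for singular values, and let $\delta\to0$. For fixed $u\in(1,2)$ we obtain $\phi_n(u)\leq g(u)+o_{\PP}(1)$, where
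$$g(u)=\int\log(1+u^2-ux)\,d\mu_{\mathrm{sc}}(x)-\frac{u^2}2=2\log u+\frac1{2u^2}-\frac{u^2}2.$$
Here $g(1)=0$ and $g'(u)=-(u^2-1)^2/u^3$, so $g(u)<0$.

Fix $1<u_0<R<2$. Suppose that along a subsequence, $\rho(B_W)\leq1/R$ with probability bounded below. By the preceding bounds and Theorem \ref{main}(1), we can then select realizations with the following properties:
\begin{itemize}
\item the $\phi_n$ are harmonic and uniformly bounded above on $|u|<R$;
\item $\sup_{|u|\leq1/2}\phi_n\leq o(1)$;
\item $\phi_n(u_0)\leq g(u_0)/2$.
\end{itemize}
Since $\phi_n(0)=0$, Harnack's theorem gives a harmonic subsequential limit on $|u|<R$. This limit has a local maximum at the origin, so it vanishes identically. That contradicts the bound at $u_0$. Hence $\PP(\rho(B_W)\leq1/R)\to0$ for every $R>1$.
\end{proof}

\end{document}
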